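# Separability, Zeros and the Complexity of Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dynamics of a system are separable, marginal distributions are enough to predict the effect of any fixed sequence of actions. Does separability also help an agent that watches the state and chooses its actions as it goes? I study this question for factored Markov decision processes with additive rewards and a horizon written in binary. The task is to estimate the optimal average reward to within an inverse polynomial error.

The answer depends on the zeros in the probability tables. Fix a finite set of separable tables over binary variables that includes constants, copying and negation. If some table is random and yet has a zero entry, the task is EXPTIME-complete, even with two actions. Otherwise it is PSPACE-complete. The polynomial space algorithm extends to larger domains and more actions, provided the random tables have entries that are at least inverse polynomial. It does not extend to nonseparable tables unless PSPACE = EXPTIME.

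## 1 Introduction

A factored Markov decision process (MDP) describes the effect of each action by a dynamic Bayesian network. The description is compact, but planning with it over long horizons is EXPTIME-complete [Lit97]. Some further structure is needed.

Pfeffer [Pfe01] found such a structure for prediction. If every conditional probability distribution (CPD) is a mixture of CPDs with one parent each, then marginals can be propagated exactly through time. He called this property *separability*, and ended his paper by asking whether it could also be used to solve factored MDPs. There is reason to hope so. When rewards are additive, the value of any fixed action sequence can be read off the marginals. An agent, however, reacts to the whole state.

This paper determines how far separability carries over to such an agent. I consider binary variables, a horizon written in binary, and an inverse polynomial additive error. I allow all deterministic separable CPDs, together with any fixed finite set of random ones. There are then exactly two cases. If one of the random CPDs has a zero entry, planning is EXPTIME-complete. This covers the simplest form of Pfeffer's weather model, in which a variable copies one of two neighbors at random. If none has a zero entry, planning is PSPACE-complete.

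Both cases have the same explanation. In a separable model, each reward can be traced backward along a single chain of parents. With zeros, the agent can be forced to steer this chain through exponentially many random events, and to respond correctly to every one. Without zeros, the chain of an optimal agent meets few random events, however long it is. An agent that ignores a random outcome, and pretends to have seen another, then usually loses very little. This slack permits a polynomial space algorithm. The difficulty is that the cost of pretending varies over exponentially many orders of size, and depends on the optimal policy we are trying to find.

## 2 Separability and Decisions

A CPD $P(Z\mid X_1,\ldots,X_n)$ is *separable* if it equals $\sum_j\gamma_jP_j(Z\mid X_j)$ for CPDs $P_j$ and nonnegative $\gamma_j$ summing to 1. This holds exactly when the marginals of the parents determine the distribution of $Z$ [Pfe01, Asa06].

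**Definition 2.1:** A *separable MDP* has variables $X_1,\ldots,X_n$ with finite domains, an initial state $x^0$, a list of actions, a horizon $T$, and a reward
$$R(x)=\sum_i w_i\,r_i(x_i),\qquad w_i\ge0,\quad \sum_iw_i=1,\quad 0\le r_i\le1 .$$
In step $t$ the agent sees $X^{t-1}$ and chooses an action $a_t$. The variables $X_i^t$ are then drawn independently, from separable CPDs specified for that action. The *value* $V$ is the largest achievable expectation of $\frac1T\sum_{t=1}^TR(X^t)$. ∎

All numbers are rational, each CPD is given by its $\gamma_j$ and $P_j$, and $T$ is written in binary. By backward induction, some optimal policy is deterministic and depends only on the time and the current state. Randomizing, or seeing the hidden random choices of past steps, does not increase $V$. Backward induction also approximates $V$ in exponential time.

**Definition 2.2:** Let $\Gamma$ be a finite set of CPDs over binary variables. An instance of $\mathrm{PLAN}(\Gamma)$ is an MDP as above, with two actions and all CPDs taken from $\Gamma$, together with an integer $1/\epsilon$ written in unary. The parents may depend on the action. The task is to estimate $V$ to within $\epsilon$. ∎

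I call this task complete for a class if it can be solved within the resources of the class, and every language in the class reduces to it in polynomial time.

**Theorem 2.3:** *Let $\Gamma$ be a finite set of separable CPDs over binary variables, containing both constants, copying and negation. If every member of $\Gamma$ is deterministic or has no zero entry, $\mathrm{PLAN}(\Gamma)$ is PSPACE-complete. Otherwise it is EXPTIME-complete.*

Section 3 proves the lower bounds. Section 4 proves the PSPACE upper bound in the following more general form.

**Theorem 2.4:** *Suppose every CPD of a separable MDP is deterministic or has all entries at least $\lambda$. Then $V$ can be estimated to within $\epsilon$ in space polynomial in the size of the MDP, $1/\lambda$ and $1/\epsilon$.*

### 2.1 Comparison to Other Results

Earlier work on separability [Pfe01, Pfe06, Asa06] concerns prediction and monitoring. Additive approximations to value functions are widely used in factored MDPs [GKPV03], with guarantees that depend on how well the true value function fits that form.

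For general factored MDPs, hardness is known for exact [Lit97] and approximate [LGM01] planning. Those results allow arbitrary logical dependence on several parents, which separability forbids. Polynomial space suffices when the horizon is polynomial [Lit97], and also for deterministic dynamics. Theorem 2.4 assumes neither.

The closest lower bound I know is that of Mascle, Shirmohammadi and Totzke [MST19], for independent copies of one MDP driven by a common action. That system is separable, but its variables are not binary, and the question is whether every population size can be synchronized with probability one.

The proofs borrow several tools. The lower bound uses Kozen's method of checking a computation with small automata [Koz77], and the layer-by-layer sum-check protocol [LFKN92, GKR15]. The upper bound uses penalties in the style of information relaxation [BSS10]. It applies the regret decomposition of [ZJBP07] to Savitch's recursion [Sav70]. Running multiplicative weights on an exponentially large problem in polynomial space is familiar from [JJUW11]. What is new is the dichotomy, and the argument that separability without zeros makes polynomially many rounds enough.

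## 3 Lower Bounds

### 3.1 A Game with Few Bad Challenges

Our separable model will let the agent choose among many random challenges. We therefore need a game that tolerates this. The following is a version of the protocol of [GKR15].

A *verifier* consists of an initial configuration and a Boolean circuit. In each step a prover sends a message, a challenge is then supplied, and the circuit computes the next configuration.

**Lemma 3.1:** *Let $L$ be in EXPTIME. There are numbers $s$, polynomial in the input length, $J=2^{O(s)}$ and $\Delta=O(s)$ with the following property. Given an input and a challenge length $k$ in unary, we can construct in polynomial time a verifier that reaches an absorbing accepting or rejecting configuration within $J$ steps, such that:*

1. *If the input is in $L$, the prover can force acceptance, whatever the challenges.*
2. *Otherwise, in each step the history and the message determine at most $\Delta$ bad challenges, and every accepting run contains a bad challenge in its first $J$ steps.*

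**Proof:** Take the tableau of a one-tape machine for $L$, with alphabet $\Sigma$ and rows $f_t:\{0,1\}^s\to\Sigma$. For a fixed rule $h$,
$$f_{t+1}(v)=h(f_t(v-1),f_t(v),f_t(v+1)),$$
with positions taken modulo $2^s$. The symbol $f_{2^s}(0)$ tells whether the machine accepts.

Embed $\Sigma$, and the set of challenges, in a field of characteristic two and size $2^{O(k)}$ with at least four elements. Interpolate $h$ by a polynomial of degree less than $|\Sigma|$ in each argument. Let $F_t$ be the multilinear extension of $f_t$, and $W$ that of the predicate "$z=v$, $u=v-1$ and $w=v+1$". Then
$$F_{t+1}(z)=\sum_{u,v,w\in\{0,1\}^s}W(z,u,v,w)\,h(F_t(u),F_t(v),F_t(w)),$$
because both sides are multilinear in $z$ and agree on Boolean points.

The verifier holds a claimed value of $F_{t+1}$ at one point, beginning with the claim that the machine accepts. It removes the $3s$ summation variables one at a time. For each, the prover sends the remaining sum as a polynomial of degree at most $|\Sigma|$ in that variable. The verifier checks that its values at 0 and 1 add up to the claim. Its value at the challenge becomes the new claim.

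This leaves a claim about the summand at three points $u,v,w$. The prover sends the restriction of $F_t$ to a quadratic curve through them, a polynomial of degree at most $2s$. The verifier uses it to check the claim. Its value at the next challenge becomes the new claim about $F_t$. The final claim, about $F_0$, is checked directly. The verifier evaluates $W$ and $F_0$ by summing one term per step, so it takes $2^{O(s)}$ steps, independently of $k$.

Truthful messages give (1). If a claim is false, any message that passes the check differs from the true polynomial. Call a challenge bad if the two agree there. There are at most $\Delta=2s+|\Sigma|$ such challenges, and any other challenge leaves the claim false. This gives (2). ∎

### 3.2 Playing the Game by Copying

Copying can simulate an automaton that reads the action history backward. Let a deterministic automaton over $\{0,1\}$ have transition function $\delta$. Make a variable $X_\omega$ for each state $\omega$, initially true exactly when $\omega$ is accepting, and put
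$$X_\omega^t=X^{t-1}_{\delta(\omega,a_t)}. \tag{1}$$
By induction, $X_\omega^t$ is true exactly when the automaton, started at $\omega$, accepts $a_ta_{t-1}\cdots a_1$.

**Theorem 3.2:** *If $\Gamma$ contains copying, $\mathrm{PLAN}(\Gamma)$ is PSPACE-hard. If it also contains the constants, negation, and a separable CPD that has a zero entry and is not deterministic, $\mathrm{PLAN}(\Gamma)$ is EXPTIME-hard.*

**Proof:** I prove the second statement first.

*A lossy copy.* Suppose $P(\beta\mid x^*)=0$. By separability,
$$P(\beta\mid x)=\sum_{j:\,x_j\ne x_j^*}c_j,$$
where $c_j\ge0$ and $\sum_jc_j\le1$. Since $P$ is not deterministic, some $q=c_j$ lies strictly between 0 and 1. Fix the other parents at $x^*$, using constant variables. Read $1-x_j^*$ as "true" at the input and $\beta$ as "true" at the output. The output is then true exactly when the input is true and an independent *ticket* wins, which happens with probability $q$.

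*Transcripts.* Take $s,J,\Delta$ from Lemma 3.1. Choose an integer $d$, and then a power of two $B\ge4$, both $O(s)$, so that
$$J\Delta q^d\le2^{-s},\qquad (J+1)\,d\,(1-q)^B\le2^{-s}.$$
A challenge will consist of $d$ digits in base $B$.

The agent's actions are meant to spell a run of the verifier. The run is written as blocks of a fixed polynomial length, followed by a single 1 and any number of 0s. A block contains a message, a padding bit, a challenge, and the values of all gates of the circuit, including the new configuration.

We require that the first block hold the initial configuration and the last an accepting one. For each gate, we require that its value be correct in every block after the first. Each of these polynomially many conditions, together with the format, can be checked by a polynomial size automaton reading backward. The automaton counts positions within a block and remembers a constant number of bits. Implement these automata by (1).

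*Challenges.* Add one more automaton, which checks the format and remembers the digit it is reading. Call a state *noisy* if the automaton has just finished reading a digit. Thus there is one noisy state for each digit position and digit value. At noisy states, replace (1) by the lossy copy.

No noisy state leads directly to another. We may therefore represent "true" by $\beta$ at noisy variables and by $1-x_j^*$ at the other automaton variables, using negation where the conventions differ.

Suppose a digit begins with action $a_{t+1}$. Its $B$ tickets are drawn in step $t$, after the message is complete and before the digit is chosen. The start variable of this automaton is true exactly when the format is right and every chosen digit had a winning ticket.

Let there be $\kappa$ automata in all, and let $R$ be the fraction of their start variables that are true. Let $T$ be $2^s$ times the length of a transcript with $J+1$ blocks, counted up to its final 1.

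*The gap.* If the input is in $L$, the agent sends truthful messages and chooses digits with winning tickets. It fails to find such a digit with total probability at most $2^{-s}$. After finishing it plays 0 forever. Hence $V\ge1-2^{1-s}$.

If the input is not in $L$, the reward can equal 1 only after a bad challenge all of whose $d$ tickets won. The format fixes the times of these tickets, and the bad set is determined before they are drawn. This event therefore has probability at most $J\Delta q^d$. Hence $V\le1-1/\kappa+2^{-s}$. Since $\kappa$ is polynomial, and we may take $s$ at least the input length, error $1/(4\kappa)$ separates the cases for all long inputs.

For the first statement, let the circuit compute one step of a deterministic polynomial space machine, and omit messages, challenges and the last automaton. Only copying is used, and the same gap results. ∎

**Corollary 3.3:** *If $\Gamma$ contains copying, a fair coin and deterministic conjunction, $\mathrm{PLAN}(\Gamma)$ is EXPTIME-hard.*

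**Proof:** Implement a lossy copy as the conjunction of its input with a private coin. The ticket is now drawn one step earlier. Because of the padding bit, it is still drawn after the message has been chosen. ∎

These three CPDs are all deterministic or free of zeros. So Theorem 2.4 needs separability, unless PSPACE = EXPTIME.

## 4 Planning without Zeros

### 4.1 Chains and Weights

Assume the hypotheses of Theorem 2.4. A *move* sets a variable either to a constant, or to a function of one named variable at the previous time.

A separable CPD is a mixture of moves. To see this, subtract from each $P_j(y\mid\cdot)$ its minimum. The subtracted mass gives the constant $y$ probability $\min_xP(y\mid x)$. What remains of $P_j$ is a multiple of a CPD, which we realize as a random function by drawing its value at each argument independently. In a random CPD, every constant thus has probability at least $\lambda$. In a deterministic CPD, all the moves compute the same function, and we keep just one.

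A *draw* $\xi$ is a list of moves, one per variable. Write $P_a(\xi)$ for its probability under action $a$. The actions and draws determine the states through $x^t=\xi^t(x^{t-1})$.

Extend the horizon to $H=2^D$, where $D\ge1$ and $T\le H\le2T$. Put $\rho_t=1/T$ for $t\le T$, and $\rho_t=0$ afterward. A *node* is a pair $(t,i)$. It is *soft* if the CPD of $X_i$ under $a_t$ is not deterministic.

The *chain* of a node follows the variables named by the moves backward in time, until it reaches a constant move or time 0. Write $(t,j)\to(u,i)$ if the chain of $(t,j)$ contains $(u,i)$, including the case where the nodes are equal. The *weight* of a node is the amount of reward whose chain passes through it:
$$\mu_u(i)=\sum_{t\ge u}\sum_j\rho_tw_j\,\mathbf 1[(t,j)\to(u,i)].$$

Below, $\|\cdot\|$ is the $L^2$ norm of a random variable.

**Lemma 4.1:** *Under a deterministic policy that depends only on the time and the state, the total weight $Z$ of the soft nodes satisfies $\|Z\|\le\sqrt2/\lambda$.*

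**Proof:** Condition on the entire sequence of states. This fixes the actions, and the moves at different nodes remain independent. A soft node with value $y$ used the constant move $y$ with conditional probability at least $\lambda$. The number of soft nodes on any one chain is therefore dominated by a geometric variable with second moment at most $2/\lambda^2$. Finally, $Z$ is an average of these numbers, with weights $\rho_tw_j$. ∎

### 4.2 Scenarios and Promises

The algorithm will search over histories whose draws are chosen freely. A forged draw should be charged the expected weight of its soft nodes. We do not know that weight, so the history must *promise* a bound on it. Checking promises at every step would be too expensive, since a deterministic chain can carry a large weight for exponentially long. Instead, we check them over intervals of doubling length, arranged as in a Fenwick tree [Fen94].

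For $1\le t\le H$, let $\ell(t)$ be the largest power of two dividing $t$. Put $t^+=t+\ell(t)$ and $I_t=(t-\ell(t),t]$. Call $u$ a *child* of $t$ if $u^+=t$, and call $u$ *open at* $t$ if $u\le t<u^+$. Binary notation gives the following facts.

- $I_t$ is the disjoint union of $\{t\}$ and the intervals of its at most $D$ children. Also $I_H=(0,H]$.
- Each time lies in at most $D+1$ of the intervals.
- At most $D$ times are open at $t$. If $u$ is one of them, every time open at $u$ is also open at $t$.

Let $Y_t$ be the set of $i$ for which the chain of $(t,i)$ contains a soft node with time in $I_t$. Fix a grid size $g=1/(T\lceil3Hn/\epsilon\rceil)$, where $\epsilon\le1$. Then $Hng\le\epsilon/3$, and each $\rho_t$ is a multiple of $g$.

**Definition 4.2:** A *scenario* is a sequence of $H$ steps $(a_t,\xi^t,m_t,p_t)$ with $P_{a_t}(\xi^t)>0$. The promises $m_t\in[0,1]^n$ and $p_t\in[0,n]$ have entries that are multiples of $g$. ∎

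Write $|m_t|=\sum_im_t(i)$, and let $M_t$ be the sum of $m_t(i)$ over the soft nodes at time $t$. The intention is that $m_t(i)$ bounds the expected weight of $(t,i)$ for $i\in Y_t$, and that $p_t$ bounds the expectation of $M_t$ before the draw. We will compare $m_u(i)$ with
$$N_u(i)=\sum_{u\le t<u^+}\sum_j\rho_tw_j\mathbf 1[(t,j)\to(u,i)]+\sum_jm_{u^+}(j)\mathbf 1[(u^+,j)\to(u,i)],$$
where terms beyond time $H$ are omitted.

The *summary* $s_t$ records $t$ and, for every $u$ open at $t$, the data $x^u$, $Y_u$ and $m_u$. For each pair of open times, it also records where the chains from the later time are at the earlier time. Let $s_0=(0,x^0)$.

A summary has polynomially many bits. It can be computed from the previous summary and the new step, because the children of $t$, and all times open at $t$ other than $t$, are open at $t-1$. Scenarios are therefore the paths of a layered graph, whose vertices are summaries and whose edges are steps. Moreover, $s_t$ determines $s_u$ whenever $u$ is open at $t$.

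### 4.3 Auditing a Scenario

**Definition 4.3:** An *audit* consists of a function $\phi(s,a,\xi)\ge0$ and a set $C$ of pairs $(s_u,i)$ with $i\in Y_u$. Put $\bar\phi(s,a)=\sum_\xi P_a(\xi)\phi(s,a,\xi)$. The *gain* of a scenario is
$$\begin{aligned}G={}&\sum_t\rho_tR(x^t)\\&-\sum_t\Big[\min\{\phi(s_{t-1},a_t,\xi^t),M_t\}-\min\{\bar\phi(s_{t-1},a_t),p_t\}\Big]\\&-\sum_u\ \sum_{i:\,(s_u,i)\in C}\big[N_u(i)-m_u(i)\big].\end{aligned}$$
The second line is the *draw penalty*, and the third is the *promise penalty*. ∎

Expand $N_u(i)$, and assign each of its terms to the step at which it occurs. The edge at that step determines both the term and $s_u$. Thus $G$ is a sum of functions of single edges. The contribution of step $t$ is at most
$$(D+2)(\rho_t+|m_t|)+p_t$$
in absolute value, for every audit. Call this number the *price* of the edge. The price of a path is the sum over its edges.

Given a distribution $Q$ over scenarios, define *its audit* as follows. Let $Q(s,a)$ be the probability of leaving summary $s$ by action $a$, with similar notation for finer events. Let $\phi(s,a,\xi)$ be the least nonnegative multiple $\theta$ of $g$ such that
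$$Q(s,a,\xi,\ M>\theta)\le Q(s,a)P_a(\xi).$$
For a summary $s$ at time $u$ and $i\in Y_u$, put $(s,i)$ in $C$ when
$$c(s,i):=E_Q\big[\mathbf 1[s_u=s]\,(N_u(i)-m_u(i))\big]>0.$$
This audit depends only on the probabilities of single edges under $Q$.

The next lemma says that no distribution can profit from forgery.

**Lemma 4.4:** *For every $Q$, the gain under its audit satisfies $E_QG\le V$.*

**Proof:** Replace $Q$ by the Markov chain on summaries that has the same edge probabilities. This changes neither the audit nor $E_QG$.

For each $(s,a,\xi)$, label a mass $\min\{Q(s,a,\xi),Q(s,a)P_a(\xi)\}$ of its edges *genuine*. Take the edges with largest $M$ first, splitting the mass of an edge if necessary. Label the rest *forged*.

Forged edges have $M\le\phi$. If $\phi>0$, the genuine mass is exactly $Q(s,a)P_a(\xi)$, and genuine edges have $M\ge\phi$. It follows that
$$E\sum_{t\text{ forged}}M_t=E\sum_t\big[\min\{\phi,M_t\}-\bar\phi\big]\le E[\text{draw penalty}]. \tag{2}$$

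An agent in the real MDP can simulate this labeled chain. At summary $s$ it chooses $a$ according to $Q$, and sees the real draw $\xi$. It accepts the draw with probability equal to the genuine mass of $(s,a,\xi)$ divided by $Q(s,a)P_a(\xi)$. It then samples an edge from that genuine mass. If it does not accept, it samples an edge from the whole forged mass at $(s,a)$. The simulated process has exactly the law of the labeled chain.

Call a simulated node *tainted* if its chain contains a soft node at a forged step. The real and simulated moves can differ only at such soft nodes. An untainted node therefore has the same real and simulated value. If $F$ is the sum of $\rho_tw_j$ over tainted nodes $(t,j)$, then
$$V\ge E\sum_t\rho_tR(x^t)-EF. \tag{3}$$

It remains to bound $F$. Say that a node is *tainted in* $I_u$ if its chain contains a soft node at a forged step in $I_u$. Let $\tau_u(i)$ indicate that $(u,i)$ is tainted in $I_u$. This implies $i\in Y_u$. Define
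$$A_u=\sum_{t\in I_u,\ t<u}\ \sum_j\rho_tw_j\mathbf 1[(t,j)\text{ tainted in }I_u]+\sum_i\tau_u(i)m_u(i).$$

Consider a node counted in $A_u$. It may be a soft node at time $u$, with step $u$ forged. Otherwise it is tainted in $I_v$ for some child $v$ of $u$. If its time precedes $v$, it is counted in the first sum of $A_v$. If not, its chain passes through some $(v,i)$ with $\tau_v(i)=1$, and it is counted in $N_v(i)$. Hence
$$A_u\le\mathbf 1[u\text{ forged}]M_u+\sum_{v:\,v^+=u}\Big(A_v+\sum_i\tau_v(i)[N_v(i)-m_v(i)]\Big).$$
Also $F=A_H+\sum_i\tau_H(i)[N_H(i)-m_H(i)]$. Unfolding the recursion gives
$$F\le\sum_{t\text{ forged}}M_t+\sum_u\sum_i\tau_u(i)[N_u(i)-m_u(i)]. \tag{4}$$

The indicator $\tau_u(i)$ depends only on the labeled history up to $u$. By the Markov property, it is independent of $N_u(i)-m_u(i)$ given $s_u$. The last sum in (4) therefore has expectation at most $\sum_{s,i}\max\{c(s,i),0\}$, which is the expected promise penalty. Together with (2) and (3), this proves the lemma. ∎

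In the other direction, an honest optimal agent passes every audit, and its price is small.

**Lemma 4.5:** *There is a distribution $Q^*$ over scenarios such that $E_{Q^*}G\ge V-\epsilon/3$ for every audit, and $\|\mathrm{price}\|\le K:=10(D+2)^2/\lambda$.*

**Proof:** Run an optimal policy of the kind in Lemma 4.1, with real draws. Let $E_t$ denote expectation given the first $t$ draws. For $i\in Y_t$, let $m_t(i)$ be $E_t\mu_t(i)$ rounded up to the grid. For other $i$, let it be 0. Let $p_t$ be $E_{t-1}M_t$ rounded up.

We have $E_{t-1}\min\{\phi,M_t\}\le\min\{\bar\phi,p_t\}$. So the expected draw penalty is at most zero.

If $i\in Y_u$ and $(u^+,j)\to(u,i)$, then $j\in Y_{u^+}$. Replacing $m_{u^+}$ by $\mu_{u^+}$ in $N_u(i)$ gives exactly $\mu_u(i)$. Thus $E_u[N_u(i)-m_u(i)]$ can be positive only because of rounding at time $u^+$. Each $j$ leads to at most one $i$, so these positive parts sum to at most $ng$. The expected promise penalty is at most $Hng\le\epsilon/3$.

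For the price, we use the fact that nonnegative variables $Z_t$ satisfy
$$\Big\|\sum_tE_tZ_t\Big\|\le2\Big\|\sum_tZ_t\Big\|. \tag{5}$$
Indeed, for $U\ge0$ we have $E[U\sum_tE_tZ_t]\le E[(\max_tE_tU)\sum_tZ_t]$, and Doob's inequality gives $\|\max_tE_tU\|\le2\|U\|$.

Every chain through $(t,i)$ with $i\in Y_t$ meets a soft node in $I_t$. So $\sum_{i\in Y_t}\mu_t(i)$ is at most the total weight of the soft nodes in $I_t$. Summing over $t$ gives at most $(D+1)Z$. By Lemma 4.1 and (5),
$$\Big\|\sum_t|m_t|\Big\|\le Hng+\frac{2\sqrt2(D+1)}\lambda\le\frac{4(D+1)}\lambda .$$
Applying (5) again, with $E_{t-1}$, gives $\|\sum_tp_t\|\le1+8(D+1)/\lambda$. Since $\sum_t\rho_t=1$, the price has norm at most $K$. ∎

### 4.4 Searching over Scenarios

We now need a distribution that does well under its own audit. Exponential weights over whole scenarios would need exponentially many rounds. We avoid this by choosing a scenario through repeated bisection, and learning each choice separately.

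**Proof of Theorem 2.4:** Put $\Lambda=6K^2/\epsilon$ and $\eta=\epsilon/(3(D+2)\Lambda)$. Attach to each vertex the price accumulated on the way to it, and keep only scenarios of price at most $\Lambda$. Some remain, since zero promises give price $D+2$.

Choose a scenario as follows. At the root, choose a reachable final vertex. Given the two end vertices of a dyadic time interval, choose a middle vertex on some path between them, and continue in both halves. In an interval of length one, choose an edge. Call each such situation a *decision point*. Decision points and their options have polynomially long names. A distribution over the options at every decision point defines a distribution over scenarios.

For a decision point $z$ other than the root, all paths between its end vertices have the same price $b(z)$. For the root, put $b(z)=\Lambda$. Given an audit, let $U(z)$ be the expected gain of the path generated from $z$, and let $U(z,o)$ be the same quantity when option $o$ is chosen. Both lie in $[-b(z),b(z)]$.

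The algorithm proceeds in rounds. In round $k$ the current distributions define $Q_k$. Let $G_k$ be the gain under the audit of $Q_k$. Each decision point then updates its distribution by exponential weights, using payoffs $U_k(z,o)$. With $S$ options, payoffs in $[-b,b]$ and $k^*$ rounds, this rule has average regret at most $b\sqrt{2\ln S/k^*}$ on every payoff sequence [CL06, Theorem 2.2].

We round each distribution to polynomially many binary digits, changing it by at most $\eta/2$ in $\ell_1$ distance. Polynomially many rounds then ensure
$$\operatorname{avg}_k\,[U_k(z,o)-U_k(z)]\le\eta\,b(z)\qquad\text{for all }z,o. \tag{6}$$
The output is $\hat V=\operatorname{avg}_kE_{Q_k}G_k$. By Lemma 4.4, $\hat V\le V$.

Now take a scenario $\pi$ of price at most $\Lambda$. Let it choose option $o_z$ at each of its decision points $z$. Telescoping down the bisection tree gives
$$G_k(\pi)-E_{Q_k}G_k=\sum_z[U_k(z,o_z)-U_k(z)].$$
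The tree has $D+2$ levels, and on each level the numbers $b(z)$ sum to at most $\Lambda$. By (6), $\operatorname{avg}_kG_k(\pi)\le\hat V+\epsilon/3$.

If $\pi$ has price greater than $\Lambda$, then $\operatorname{avg}_kG_k(\pi)\le\hat V+2\,\mathrm{price}(\pi)$, because $\hat V\ge-\Lambda$. Averaging over $Q^*$ and using Lemma 4.5,
$$V-\frac\epsilon3\le\hat V+\frac\epsilon3+\frac{2K^2}\Lambda=\hat V+\frac{2\epsilon}3 .$$
Thus $V-\epsilon\le\hat V\le V$.

Finally, consider the space used. Reachability between vertices takes polynomial space by bisection. A round consists of $O(D)$ stages, which compute the distributions, the edge probabilities, the audit and the payoffs. Each stage is an exponentially large table. Any one entry can be computed in polynomial space, given access to earlier tables.

The entries also have polynomially many bits. An edge probability is a sum of products of at most $D+2$ rounded numbers, and the edge gains have a common denominator of polynomial length. We store no tables, and recompute each entry when it is needed. There are polynomially many stages, so the recursion uses polynomial space. ∎

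For fixed $\Gamma$ in the first case of Theorem 2.3, $\lambda$ is a constant. Theorems 2.4 and 3.2, together with backward induction, therefore prove Theorem 2.3.

## 5 Conclusions and Speculations

I have classified long-horizon planning, to inverse polynomial accuracy, for every finite set of separable binary CPDs that contains the deterministic ones. In this setting separability never gives a polynomial time algorithm unless P = PSPACE. When a random CPD has a zero, the time hierarchy theorem rules one out unconditionally. When no random CPD has a zero, the complexity falls from EXPTIME to PSPACE, and Corollary 3.3 shows that separability is responsible.

The same corollary marks a limit for conditional separability. A conjunction is separable once we condition on either input, so allowing such CPDs restores the full complexity.

The classification leaves several cases open. The lower bounds let $\epsilon$ shrink with the instance, and I have not classified the problem for fixed $\epsilon$. Sets that lack negation may contain further cases, since a lossy copy might then reverse the meaning of its bit with no way to restore it.

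It would also be interesting to know how widely the method of Section 4 applies. Its main use of separability is the bound in Lemma 4.1 on how many random events influence a reward. Are there other natural forms of information flow that keep this number small under an optimal policy?
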